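\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Trees from Their SHAP Values:\\ The Power and Limits of Local Explanations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf One sentence summary:} In the cost of recovering a tree ensemble, SHAP values replace the number of features by the inverse accuracy, and no statistical query method can gain more from them.

\begin{abstract}
\noindent
SHAP values computed across a dataset are widely used to infer the global structure of a model. We determine how far this can go when the $M$ features are independent and the analyst cannot query the model. With predictions alone, statistical query algorithms need $\binom{M}{D}^{\Omega(1)}$ work to learn a tree of depth $D$. We prove three results. 1) From the SHAP values of \emph{any} bounded model at random inputs, one can find a depth-$D$ tree, and a depth-$D$ ensemble, whose squared error is within $\eps^2$ of optimal, in time $(D/\eps)^{O(D)}M\log M$. 2) There are ensembles of polynomially many depth-$D$ trees whose exact SHAP values and SHAP interaction values cannot be distinguished from Gaussian noise, independent of the input, at statistical query cost below $M^{\Omega(D)}$. 3) The bounds match. For $D$ above a constant and $D^{O(1)}\le 1/\eps\le M$, recovering an ensemble costs $\eps^{-\Theta(D)}$, up to a factor of $M$. For discrete features and small $\eps$, interactions of order $r$ change the exponent to $\Theta(D/r)$.
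\end{abstract}

\section{Introduction}

Tree ensembles are often studied through a table with one row per observed sample, listing its features, its prediction and its SHAP values \cite{ll17}. Lundberg et al.\ \cite{tree} made this table cheap to compute and extended it to pairwise interactions. Their central proposal, supported by medical case studies, was that many local explanations can be assembled into an understanding of the whole model.

A direct test of this proposal is to give the table to an analyst and ask for a model that behaves like the original. Enough predictions already determine the answer, so the issue is computational. Do the explanations make the global structure easier to find?

Three lines of work bear on this question (\ref{m:previous}), and none settles it. 1) Learning theory gives strong lower bounds for learning trees from predictions \cite{bfjkmr}, but the hard examples are parities, which a single SHAP vector exposes. 2) Fast algorithms for extracting trees exist \cite{km,gkk,blqt}, but for general targets they evaluate the model at inputs of their own choosing. 3) Recent theory asks whether SHAP values justify discarding a feature \cite{bfl} or restrict a function class \cite{gunther}, but it does not address the cost of finding the model.

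Here we give upper and lower bounds that match, for independent features.

\begin{enumerate}[leftmargin=*]
\item {\it SHAP values give near-optimal global surrogates in time nearly linear in the number of features.} The explained model may be any bounded function, and the features may be continuous (Theorem~\ref{t:upper}).
\item {\it Exact explanations can hide a model as well as its predictions do.} For some ensembles of polynomially many trees, no efficient statistical query method explains a noticeable part of the model's variance from its table (Theorem~\ref{t:lower}).
\item {\it One parameter separates the two cases.} It is the required accuracy, measured against the total range of the trees (Theorem~\ref{t:match}).
\end{enumerate}

To our knowledge these are the first such bounds for passively observed SHAP values. Section~\ref{s:results} describes them. Formal statements and proofs are in the Methods.

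\section{Results}\label{s:results}

We scale an ensemble so that the largest absolute leaf values of its trees sum to at most one. A random forest for an outcome in $[-1,1]$ already has this scale. Errors are root mean square errors.

We measure hardness in the statistical query model \cite{kearns}. An algorithm of cost $B$ may adaptively request $B$ averages of bounded functions of a row, each to accuracy $1/B$, and may compute without limit. Mean absolute SHAP values, binned summary and dependence plots, and the covariance matrix behind an explanation embedding all consist of such averages.

\subsection{SHAP values yield a near-optimal tree surrogate of any bounded model}

Parities of $D$ out of $M$ binary features are orthogonal depth-$D$ trees. Learning them from predictions therefore costs $\binom MD^{\Omega(1)}$, even at constant accuracy \cite{bfjkmr}.

SHAP values remove $D$ from the exponent of $M$. Given $\mathrm{poly}(2^D,1/\eps)\log M$ rows, our algorithm finds a depth-$D$ tree whose squared error is within $\eps^2$ of the best possible, in time $(D/\eps)^{O(D)}M\log M$. It does the same for ensembles (\ref{m:algorithm}). At depth $\log M$ and constant accuracy, the cost falls from $M^{\Omega(\log M)}$ to $M^{O(\log\log M)}$.

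The algorithm grows trees from the root. At each node it tries every feature with a large mean absolute SHAP value. The mean is taken over the samples in the node together with those that miss it in just one feature. An identity for SHAP values shows that splits on all other features can be deleted at little cost, and the number of features tried does not depend on $M$ (\ref{m:scores}).

\subsection{The exact explanations of an ensemble can look like noise}

One might expect exact explanations to do better still, and to reveal any ensemble in time polynomial in its size. For statistical query methods they do not. We construct a random sum of $M^{O(1)}$ depth-$D$ trees and one fixed Gaussian vector with the following property. Replace the prediction, all SHAP values and all SHAP interaction values in each row by an independent draw of this vector. Then any given bounded statistic changes by only $M^{-\Omega(D)}$, with probability $1-M^{-\Omega(D)}$ over the ensemble (\ref{m:lower}).

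Each tree in the construction is a pure interaction among $\lfloor D/2\rfloor$ features, and its leaf values match many Gaussian moments. The feature sets are arranged so that the covariance of the explanations says nothing about them. No noise is added, since the trees mask one another.

At depth $\log M$ these ensembles have polynomial size. They can be learned in polynomial time from plain predictions at chosen inputs \cite{km}, yet their table of explanations requires cost $M^{\Omega(\log M)}$.

\subsection{Accuracy replaces dimension, and interaction order divides the exponent}

Placing the hard ensemble on a subset of the features gives a lower bound of $\eps^{-\Omega(D)}$ whenever $D$ exceeds a constant and $D^{O(1)}\le1/\eps\le M$. The algorithm costs $M\eps^{-O(D)}$ in this range. Its exponent is therefore optimal up to a constant factor, even if pairwise interaction values are supplied. With all interactions of order up to $r$, the lower bound becomes $\eps^{-\Omega(D/r)}$. This exponent is also attained, for four-valued features and small $\eps$ (\ref{m:match}).

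\section{Discussion}

The proposal of \cite{tree} holds in a strong form for structure that is large relative to the total range of the trees. Such structure can be found from local explanations with only a nearly linear dependence on the number of features. It can fail for a sum of many small, unrelated interactions, whose standard deviation is a tiny fraction of that range.

The results have limits. The algorithm needs independent features with known marginals, and its dependence on depth is not yet practical. The lower bound applies to statistical query algorithms rather than all algorithms. Its ensembles are constructed rather than trained, their leaves are real numbers, and its constants are large. We do not know whether the factor $D^{O(D)}$ is needed at constant accuracy.

\section*{\hfil Methods\hfil}
\setcounter{section}{0}
\renewcommand*{\thesection}{Methods~\arabic{section}}
\renewcommand*{\thesubsection}{Methods~\arabic{section}.\arabic{subsection}}

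\section{Models, explanations and statistical queries}\label{m:defs}

Inputs follow a product distribution $\mu=\mu_1\times\dots\times\mu_M$ on $\R^M$. Arithmetic operations, interval probabilities and quantiles of the $\mu_j$ have unit cost. All functions are measurable, and $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ refer to $L^2(\mu)$. Let $\mathcal T_D$ be the trees of depth at most $D$ with splits $x_i\le t$ and leaves in $[-1,1]$. Let $\mathcal E_D$ be their convex hull.

The SHAP values $\phi_i(f,x)$ are the Shapley values of the game $f_x(S)=\E_{X\sim\mu}f(x_S,X_{\bar S})$. Under independence this is both the conditional and the interventional game. It is also the game computed by tree traversal in \cite{tree}, when the cover of a node is its probability.

Let $\E_j$ integrate out feature $j$. Put $\Delta_j=I-\E_j$ and $\Delta=\sum_j\Delta_j$. These operators commute and are self-adjoint. The ANOVA components $f^S=\prod_{j\in S}\Delta_j\prod_{j\notin S}\E_j f$ are orthogonal, and $f_x(U)=\sum_{S\subseteq U}f^S(x)$. The SHAP values and the Shapley interaction indices thus take the standard forms \cite{gr,bordt}
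\begin{equation}\label{e:anova}
\phi_i(f,x)=\sum_{S\ni i}\frac{f^S(x)}{|S|},\qquad
I_A(f,x)=\sum_{S\supseteq A}\frac{f^S(x)}{|S|-|A|+1}.
\end{equation}
The \emph{order-$r$ explanation} $\Psi_r(f,x)$ lists $f(x)$ and all $I_A(f,x)$ with $1\le|A|\le r$. Since $I_{\{i\}}=\phi_i$ and $I_{\{i,j\}}=2\Phi_{i,j}$, the vector $\Psi_2$ determines the SHAP interaction values $\Phi$ of \cite{tree}. A \emph{table} for $f$ consists of independent rows $(x,\Psi_1(f,x))$ with $x\sim\mu$.

A \emph{statistical query algorithm of cost $B$} adaptively chooses at most $B$ functions $Q$ with values in $[-1,1]$. Any number within $1/B$ of $\E_xQ(x,\Psi_r(f,x))$ is a valid answer to $Q$.

\section{Previous work on learning from explanations}\label{m:previous}

The closest algorithm is that of Blanc, Lange, Qiao and Tan \cite{blqt}. It properly and agnostically learns trees on uniform bits, with a running time comparable to ours. It uses membership queries, or random examples if the target is monotone. We take from it the strategy of pruning unimportant splits and searching the remaining trees exhaustively. Our contribution is to show that passively observed SHAP values can direct that search, for any bounded model and any product distribution. With membership queries, improper learning on uniform bits takes polynomial time \cite{km,gkk}. Boix-Adser\`a \cite{boix} distills neural networks into trees using their internal representations.

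Milli et al.\ \cite{milli} reconstruct two-layer networks from gradients at chosen inputs, and \cite{sok} surveys extraction attacks that use explanations. Bhattacharjee, Frohnapfel and von Luxburg \cite{bfl} show that, under a product distribution, a feature with small mean absolute SHAP value can be discarded, with a loss of $M^2$ in the bound. They also show that this can fail under dependence. Our search needs a statement that holds inside a node and is free of $M$ (Lemma~\ref{l:delete}). The negative results of \cite{bilodeau,gunther} concern rich function classes that explanations fail to constrain. Ours is a computational obstacle, and it occurs for trees of bounded depth.

The lower bound borrows several ideas. Matching Gaussian moments is a standard route to statistical query hardness \cite{dks}, and so is pairwise independence when labels are noiseless \cite{cgkm}. We also use resilient functions from linear codes \cite{chor}, set systems with small overlaps from polynomials \cite{nw}, and Lindeberg's replacement method. Lemma~\ref{l:quad} is an equal-weight quadrature result of a known kind \cite{sz,kane}, proved here for completeness.

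\section{SHAP values control the cost of deleting a split}\label{m:scores}

\begin{lemma}\label{l:identity}
If $|F|\le1$, then $\Delta\phi_i(F,\cdot)=\Delta_iF$ for every $i$, and $\sum_i\phi_i(F,x)^2\le\pi^2$ for every $x$.
\end{lemma}

\begin{proof}
We have $\Delta_jF^S=\one[j\in S]F^S$, so $\Delta F^S=|S|F^S$. The identity follows from \eqref{e:anova}.

Let the random set $S_t$ contain each feature independently with probability $t$. The variables $\xi_i=(\one[i\in S_t]-t)/\sqrt{t(1-t)}$ are orthonormal. Owen's formula \cite{owen} gives
\[
\phi_i(F,x)=\int_0^1\E\big[F_x(S_t\cup i)-F_x(S_t\setminus i)\big]\,dt=\int_0^1\frac{\E[F_x(S_t)\xi_i]}{\sqrt{t(1-t)}}\,dt .
\]
By Bessel's inequality the vector of numerators has length at most one. The vector of SHAP values therefore has length at most $\int_0^1(t(1-t))^{-1/2}dt=\pi$.
\end{proof}

A \emph{node} $R$ is a list of $|R|\le D$ conditions of the form $x_j\le t$ or $x_j>t$. We also write $R$ for the box they define, and $J(R)$ for the features they involve. If $\mu(R)>0$, define the weight and the \emph{scores}
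\[
W_R=2D\,\one_R+\sum_{j\in J(R)}\E_j\one_R,\qquad
s_i(R)=\frac{\E\big[W_R(x)\,|\phi_i(F,x)|\big]}{3D\,\mu(R)} .
\]
Here $0\le W_R\le3D$ and $\E W_R\le3D\mu(R)$. Cauchy--Schwarz and Lemma~\ref{l:identity} give
\begin{equation}\label{e:few}
\sum_is_i(R)^2\le\pi^2 .
\end{equation}

\begin{lemma}\label{l:delete}
Let $|F|\le1$, $\mu(R)>0$ and $h\in\mathcal T_{D-|R|}$. Draw $a$ from the law of $x_i$ given $R$, and let $h_a$ be the tree $h$ with $x_i$ fixed to $a$. Then
\[
\big|\ip{F}{\one_Rh}-\E_a\ip{F}{\one_Rh_a}\big|\le6D\,\mu(R)\,s_i(R).
\]
\end{lemma}

\begin{proof}
Let $u=\one_R(h-\E_ah_a)$. Since $R$ is a box and $\mu$ is a product, $\E_iu=0$. By Lemma~\ref{l:identity},
\[
\ip Fu=\ip F{\Delta_iu}=\ip{\Delta_iF}u=\ip{\Delta\phi_i}u=\ip{\phi_i}{\Delta u}.
\]
It suffices to show that $|\Delta(\one_Rh')|\le W_R$ for every $h'\in\mathcal T_{D-|R|}$, since then $|\Delta u|\le2W_R$.

If $j\notin J(R)$, then $\Delta_j(\one_Rh')=\one_R\Delta_jh'$. This vanishes at $x$ unless $j$ is tested on the path of $x$ in $h'$. These features therefore contribute at most $2(D-|R|)\one_R$ in total. Each of the at most $|R|$ features $j\in J(R)$ contributes at most $\one_R+\E_j\one_R$. The sum is at most $W_R$.
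\end{proof}

\section{The surrogate algorithm}\label{m:algorithm}

\begin{theorem}\label{t:upper}
Let $f:\R^M\to[-1,1]$, $D\ge1$ and $\eps,\delta\in(0,\frac12]$. From a table for $f$ with $\mathrm{poly}(2^D,1/\eps)\log(M/\delta)$ rows, in time $(D/\eps)^{O(D)}M\log(M/\delta)$, one can compute a tree $h\in\mathcal T_D$ and an ensemble $g\in\mathcal E_D$ of $O(\eps^{-2})$ trees such that, with probability at least $1-\delta$,
\[
\|f-h\|^2\le\inf_{h^*\in\mathcal T_D}\|f-h^*\|^2+\eps^2,\qquad
\|f-g\|^2\le\inf_{g^*\in\mathcal E_D}\|f-g^*\|^2+\eps^2 .
\]
This remains true if each reported SHAP value has an arbitrary error of at most $\eps^2/(2304D^2)$. As a statistical query algorithm, the method has cost $M(D/\eps)^{O(D)}$.
\end{theorem}

\subsection{Searching for one tree}

Fix $F$ with $|F|\le1$, a number $\lambda\in\{0,\frac12\}$ and an accuracy $\alpha\in(0,\frac12]$. Let $U_R(h)=\E[\one_R(Fh-\lambda h^2)]$, and write $U$ when $R$ is the root. Set
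\[
\tau=\frac{\alpha}{72D^2},\qquad\gamma=\frac{\alpha}{12D},\qquad\beta=\frac{\alpha}{4\cdot2^D}.
\]
Let $\Theta_i(R)$ consist of the quantiles of $x_i$ given $R$ at levels $0,\gamma,2\gamma,\ldots\le1$, where level $0$ means $-\infty$. Every test $x_i\le t$ agrees with a test at one of these thresholds on all but a $\gamma$ fraction of $R$. Indeed, one can take the largest level that does not exceed $\Pr(x_i\le t\mid R)$.

In Algorithm~\ref{a:search}, $\hat s_i(R)$ and $\hat m(R)$ are the estimates of $s_i(R)$ and $m(R)=\E[F\one_R]$ obtained by averaging over the table.

\begin{algorithm}
\caption{Tree search directed by SHAP values}\label{a:search}
\begin{algorithmic}[1]
\Procedure{Search}{$R$}
\State list the leaf $v\in[-1,1]$ with the largest value $v\,\hat m(R)-\lambda v^2\mu(R)$
\If{$|R|<D$ and $\mu(R)\ge\beta$}
\For{each $i$ with $\hat s_i(R)\ge2\tau$ and each $t\in\Theta_i(R)$}
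\State $h_0\gets$ \Call{Search}{$R,\ x_i\le t$}; \quad $h_1\gets$ \Call{Search}{$R,\ x_i>t$}
\State list the split $x_i\le t$ with subtrees $h_0,h_1$, valued at the sum of their values
\EndFor
\EndIf
\State \Return the listed tree with the largest value
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{l:search}
Given a table for $F$ with $n=\mathrm{poly}(2^D,1/\alpha)\log(M/\delta)$ rows, with probability at least $1-\delta$ Algorithm~\ref{a:search} runs in time $(D/\alpha)^{O(D)}Mn$ and returns $h$ with $U(h)\ge\sup_{\mathcal T_D}U-\alpha$. Errors of up to $\tau/4$ in the SHAP values are allowed.
\end{lemma}

\begin{proof}
\emph{Estimates.} Every node visited belongs to a family of $(M/\gamma)^{O(D)}$ nodes that does not depend on the table. When $\mu(R)\ge\beta$, the variable averaged in $\hat s_i(R)$ lies in $[0,\pi/\beta]$. Apply Hoeffding's inequality and a union bound with $n=O\big((\beta\tau)^{-2}(D\log(M/\gamma)+\log(1/\delta))\big)$. With probability $1-\delta$, every $\hat m(R)$ is accurate to $\beta$. On the same event, whenever $\mu(R)\ge\beta$, every $\hat s_i(R)$ is accurate to $\tau/2$ and the empirical mean of $W_R/(3D\mu(R))$ is at most $2$. Errors in the SHAP values then add at most $\tau/2$, so $|\hat s_i(R)-s_i(R)|\le\tau$.

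Features that are tried thus have $s_i(R)\ge\tau$, and by \eqref{e:few} there are at most $\pi^2/\tau^2$ of them. Hence $(D/\alpha)^{O(D)}$ nodes are visited, which gives the running time. Features that are not tried have $s_i(R)<3\tau$.

\emph{Pruning.} Call a tree with leaves in $[-1,1]$ \emph{admissible at $R$} if it uses only splits that the search tries when started at $R$. We claim that for $\ell\le D-|R|$ and $h\in\mathcal T_\ell$, some admissible $h'$ has
\begin{equation}\label{e:prune}
U_R(h')\ge U_R(h)-\frac{\ell\alpha}{4D}\,\mu(R)-2^\ell\beta .
\end{equation}
Use induction on $\ell$. If $h$ is a leaf, take $h'=h$. If $\mu(R)<\beta$, take $h'=0$, since $U_R(h)\le\mu(R)$. Otherwise let the root of $h$ test feature $i$.

Suppose $i$ is not tried at $R$. By independence, $\E_a\E[\one_Rh_a^2]=\E[\one_Rh^2]$. Lemma~\ref{l:delete} then gives an $a$ with
\[
U_R(h_a)\ge U_R(h)-18D\tau\mu(R)=U_R(h)-\tfrac{\alpha}{4D}\mu(R).
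\]
Since $h_a\in\mathcal T_{\ell-1}$, the induction hypothesis at $R$ proves \eqref{e:prune}.

Suppose $i$ is tried at $R$. Move the root threshold into $\Theta_i(R)$. This changes $h$ on at most a $\gamma$ fraction of $R$, so it lowers $U_R$ by at most $3\gamma\mu(R)=\frac{\alpha}{4D}\mu(R)$. The induction hypothesis at the two children proves \eqref{e:prune}.

\emph{Conclusion.} By \eqref{e:prune} at the root, the supremum of $U$ over admissible trees is within $\alpha/2$ of $\sup_{\mathcal T_D}U$. The search maximizes the estimated objective over admissible trees. For each of them the estimate is accurate to $2^D\beta=\alpha/4$, so at most a further $\alpha/2$ is lost.
\end{proof}

\subsection{Proof of Theorem~\ref{t:upper}}

For the tree, apply Lemma~\ref{l:search} with $F=f$, $\lambda=\frac12$ and $\alpha=\eps^2/2$. Here $\|f-h\|^2=\|f\|^2-2U(h)$.

For the ensemble we use the Frank--Wolfe iteration with its usual analysis \cite{jaggi}. Start from $g_0=0$. In round $t$, apply Lemma~\ref{l:search} to fresh rows with $F=(f-g_t)/2$, $\lambda=0$ and $\alpha=\eps^2/8$. A table for $F$ is available, because SHAP values are linear in the model and Tree SHAP \cite{tree} computes those of $g_t$. Let $h_t$ be the output, and put $g_{t+1}=(1-\eta_t)g_t+\eta_th_t$ with $\eta_t=2/(t+2)$.

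Fix $g^*\in\mathcal E_D$ and let $e_t=\|f-g_t\|^2-\|f-g^*\|^2$. The lemma gives $\ip{f-g_t}{h_t}\ge\ip{f-g_t}{g^*}-2\alpha$, and convexity gives $2\ip{f-g_t}{g^*-g_t}\ge e_t$. Expanding the square,
\[
e_{t+1}\le(1-\eta_t)e_t+4\alpha\eta_t+4\eta_t^2 .
\]
By induction $e_t\le4\alpha+16/(t+2)$ for $t\ge1$. So $\lceil32/\eps^2\rceil$ rounds suffice, and we divide $\delta$ among all calls to the search. The table is used only through $M(D/\eps)^{O(D)}$ averages of bounded functions, each needed to accuracy $1/\mathrm{poly}(2^D,1/\eps)$. This gives the statistical query cost. \qed

\section{Ensembles whose explanations look Gaussian}\label{m:lower}

\begin{theorem}\label{t:lower}
There are absolute constants $c,C>0$ with the following property. Let $r\ge1$, $D\ge Cr$ and $D^C\le K\le M$. Let the features be uniform on $[0,1]$, or uniform on four values. There are a random ensemble $f\in\mathcal E_D$ with at most $K^{13r}$ trees, and a centered Gaussian vector $G$ independent of $x$ and $f$, such that:
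\begin{enumerate}[label=(\alph*)]
\item For every $Q$ with values in $[-1,1]$,
\[
\E_f\Big[\big(\E_xQ(x,\Psi_r(f,x))-\E_{x,G}Q(x,G)\big)^2\Big]\le K^{-cD}.
\]
\item For every statistical query algorithm of cost at most $K^{cD/4}$ there are valid answers under which, with probability at least $0.99$, its output $g$ satisfies
\[
\|f-g\|^2\ge(1-K^{-cD})\|f\|^2\qquad\text{and}\qquad\|f\|\ge K^{-8r}.
\]
\end{enumerate}
\end{theorem}

We will show that for most pairs of inputs $x,x'$, the two explanations are almost independent Gaussians over the choice of $f$. Let $d=\lfloor D/2\rfloor$. By Bertrand's postulate there is a prime $q$ with $\sqrt K\le q\le K/d$. Put
\[
N=q^r,\qquad k=\Big\lfloor\frac{d}{3072\,r}\Big\rfloor,\qquad T_0=N^{10},\qquad T=2kT_0 .
\]
We take $C$ large. Then $k\ge24$, and $N\ge q\ge D^{C/2}$ exceeds any fixed polynomial in $d$ that we need. In particular $T\le N^{11}$.

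\subsection{A pure interaction with Gaussian moments}

\begin{lemma}\label{l:quad}
There is a function $\psi:\{0,1\}^{8k}\to[-2\sqrt k,2\sqrt k]$ whose first $k$ moments under a uniform input are those of $\mathcal N(0,1)$.
\end{lemma}

\begin{proof}
Let $p_0,p_1,\ldots$ be the Hermite polynomials orthonormal under $\mathcal N(0,1)$, and let $\kappa(t)=\sum_{m\le k}p_m(t)^2$. The Gauss rule with $k+1$ nodes \cite{szego} has nodes $|t_j|\le2\sqrt k$ and weights $\rho_j=1/\kappa(t_j)$. Its Lagrange polynomials are $L_j(t)=\rho_j\sum_{m\le k}p_m(t_j)p_m(t)$. The bound $|p_m(t)|\le e^{t^2/4}$ \cite{indritz} gives $\kappa\le\Lambda:=(k+1)e^{2k}$ on $[-2\sqrt k,2\sqrt k]$. Hence $\rho_j\ge1/\Lambda$, and $|L_j|\le\sqrt\Lambda$ on that interval by Cauchy--Schwarz.

Let $n=2^{8k}$, so that $n\ge2k\Lambda^{3/2}$. For a probability vector $\omega$ on the nodes, let $y_i(\omega)$ be the average of its quantile function over $[(i-1)/n,i/n]$. Let $P_j(\omega)=\frac1n\sum_{i=1}^nL_j(y_i(\omega))$. The map $P$ is continuous and $\sum_jP_j=1$. The integral of $L_j$ along the quantile function is $\omega_j$, and that function is constant inside all but at most $k$ of the $n$ intervals. Therefore
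\[
|P_j(\omega)-\omega_j|\le2k\sqrt\Lambda/n\le\rho_j .
\]
So $\omega\mapsto\rho+\omega-P(\omega)$ maps the simplex to itself. By Brouwer's theorem some $\omega$ has $P(\omega)=\rho$. The $L_j$ span the polynomials of degree at most $k$ and have Gaussian means $\rho_j$. Take the $y_i(\omega)$ as the values of $\psi$.
\end{proof}

Fix a binary matrix $H$ with $384k$ rows and $d$ columns, such that every nonempty sum of rows modulo $2$ has weight greater than $d/4$. A random matrix fails with probability at most $2^{384k}e^{-d/8}<1$, because $384k\le d/8$.

Arrange $dq$ of the features in $d$ groups, indexed by pairs $(l,a)\in[d]\times\Fq$. The other features are unused. The quartile of feature $i$ gives a uniform sign $\sigma_i$ and an independent uniform bit $u_i$. A \emph{block} is a vector $b\in\Fq^d$, identified with the feature set $\{(l,b_l):l\in[d]\}$. Cut $Hu_b$ into $48$ strings $z_1,\ldots,z_{48}$ of $8k$ bits. For a unit vector $\theta\in\R^{48}$ define
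\[
w_b(x)=\Big(\prod_{i\in b}\sigma_i\Big)\big(\psi(z_1),\ldots,\psi(z_{48})\big),\qquad h_{b,\theta}(x)=\theta\cdot w_b(x).
\]
Two splits determine a quartile, so $h_{b,\theta}$ is a tree of depth $2d\le D$. It satisfies $|h_{b,\theta}|\le14\sqrt k\le q$ and has three further properties.

\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item Its only ANOVA component is the one on $b$. It depends only on $b$, and integrating out any $\sigma_i$ with $i\in b$ gives zero.
\item Its first $k$ moments are standard normal for every $\theta$. The $z_j$ and the sign are independent, so these moments do not change if the $\psi(z_j)$ are replaced by Gaussians.
\item The vector $w_b(x)$ is independent of any set of features that contains at most $d/4$ members of $b$. Given those features, the sign product and $Hu_b$ are still uniform and independent, by the choice of $H$.
\end{enumerate}

Call a family of blocks \emph{sparse} if each shares at most $d/4$ features with the union of the others. By (P3), the vectors $w_b(x)$ of a sparse family are mutually independent.

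\subsection{Layers of trees with a fixed covariance}

Let $\mathcal C=\{(p(1),\ldots,p(d)):p\in\Fq[t],\ \deg p<2r\}$. This code has $N^2$ words. Any $2r$ coordinates of a random word are uniform, and distinct words agree in fewer than $2r$ places.

A \emph{layer} consists of a uniform offset $o\in\Fq^d$ and one tree $h_b=h_{b,\theta_b}$ for each $b\in o+\mathcal C$. The $\theta_b$ are independent and uniform on the unit sphere. Let $\tilde f$ be the sum of all trees in $T$ independent layers, and let
\[
f=\tilde f/(qTN^2).
\]
Then $f\in\mathcal E_D$, and it has $TN^2\le K^{13r}$ trees.

Let $\mathcal A$ be the family of sets of $r$ features from distinct groups, so $|\mathcal A|=\binom drN\le N^2$. Define $a_b\in\R^{\mathcal A}$ by $a_b(A)=\one[A\subseteq b]$. For one layer let $V(x)=\sum_bh_b(x)a_b$, and let $Y(x)$ be the sum of $V(x)$ over all layers. For $|A|\le r$, summing over all trees,
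\[
\sum_{b\supseteq A}h_b(x)=\binom{d-|A|}{r-|A|}^{-1}\sum_{A'\in\mathcal A,\ A'\supseteq A}Y_{A'}(x).
\]
The left side is $\tilde f(x)$ if $A$ is empty. Otherwise it is $(d-|A|+1)I_A(\tilde f,x)$, by (P1) and \eqref{e:anova}. So $\Psi_r(f,x)$ is a fixed linear function of $Y(x)$.

The matrix
\[
\Gamma=\sum_{b\in o+\mathcal C}a_ba_b^\top=N^2\,\E_{b\sim\Fq^d}\,a_ba_b^\top
\]
does not depend on $o$, since each entry involves at most $2r$ coordinates of $b$. Its range $\mathcal V$ is the span of all the $a_b$. The nonzero eigenvalues of $\E_ba_ba_b^\top$ are those of the operator
\[
g\ \mapsto\ \E_{b'}\big[(a_b\cdot a_{b'})\,g(b')\big]=N^{-1}\sum_{J\subseteq[d],\,|J|=r}\E[g\mid b_J]
\]
on functions of $b$. A sum of commuting projections has integer eigenvalues, so
\begin{equation}\label{e:gamma}
\Gamma\succeq I\quad\text{on }\mathcal V .
\end{equation}

\begin{lemma}\label{l:sparse}
Any at most $k$ blocks of one layer form a sparse family. For two independent layers, with probability at least $1-q^{-d/16}$, every choice of at most $k$ blocks from each forms a sparse family.
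\end{lemma}

\begin{proof}
A block shares at most $2rk\le d/8$ features with $k$ other blocks of its own layer. Now let the offsets be $o$ and $o'$. A block of either layer meets $k$ blocks of the other in the positions where $o-o'$ agrees with at least one of $k$ codewords. For fixed codewords, there are more than $d/8$ such positions with probability at most $2^d(k/q)^{d/8}$. There are $N^{2k}\le q^{d/32}$ choices of codewords. The union bound is at most $q^{-d/16}$ once $q\ge2^{32}k^4$.
\end{proof}

\subsection{Most pairs of inputs see Gaussian moments}

Let $x,x'$ be independent inputs. Call $b$ \emph{good} if both singular values of the $48\times2$ matrix $[w_b(x),w_b(x')]$ are at least one. The probability $p$ of this event is the same for all $b$, and $p\ge\frac12$. To see this, let $S$ be the Gram matrix of the two columns. The first four moments of $\psi$ give $\E\|S/48-I\|_F^2=6/48$. By Markov's inequality, $S\succeq24I$ with probability at least $\frac12$.

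For one layer put
\[
Z=(V(x),V(x')),\qquad\Gamma^{\rm good}=\sum_{b\text{ good}}a_ba_b^\top,
\]
and let $Z^*\sim\mathcal N(0,\Gamma\oplus\Gamma)$. Each $A\in\mathcal A$ lies in exactly $N$ blocks of a layer. So the entries of $\Gamma$ and $\Gamma^{\rm good}$ lie in $[0,N]$, and the at most $2N^2$ coordinates of $Z$ are bounded by $N^2$.

Call $(x,x')$ \emph{typical} if the following hold, where $\E_{\rm lay}$ averages over the layer only.
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item $|\E_{\rm lay}P(Z)-\E P(Z^*)|\le N^{-4k}$ for every monomial $P$ of degree less than $k$.
\item Every entry of $\E_{\rm lay}\Gamma^{\rm good}-p\Gamma$ is at most $N^{-4k}$ in absolute value.
\end{enumerate}

\begin{lemma}\label{l:typical}
The pair $(x,x')$ is typical with probability at least $1-q^{-d/20}$.
\end{lemma}

\begin{proof}
Let $X$ be a monomial $P(Z)$ as in (T1), or an entry of $\Gamma^{\rm good}$. Let $m$ be $\E P(Z^*)$ or the matching entry of $p\Gamma$, respectively. We have $|X|\le N^{2k}$.

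For a fixed layer, $X$ is a sum of terms that each depend on $(w_b(x),w_b(x'))$ for at most $k$ blocks. These pairs are independent by Lemma~\ref{l:sparse}. By (P2) and the definition of $p$, we get $\E_{x,x'}X=m$ for every layer.

Let $X'$ be the same statistic for an independent layer. On the event in Lemma~\ref{l:sparse}, each term of $X$ is independent of each term of $X'$. Therefore
\[
\E_{x,x'}\big(\E_{\rm lay}X-m\big)^2=\E_{\rm two\ layers}\,\mathrm{Cov}_{x,x'}(X,X')\le q^{-d/16}N^{4k}.
\]
There are at most $(2N^2)^k+N^4\le N^{3k}$ statistics. By Chebyshev's inequality, some condition fails with probability at most $N^{15k}q^{-d/16}\le q^{-d/20}$.
\end{proof}

\subsection{The layers smooth one another}

Matching moments does not control an arbitrary query, which may inspect every digit of an exact explanation. We use the randomness of the other layers to pass from moments to total variation. Write $\|\nu\|_1$ for the total mass of the absolute value of a signed measure $\nu$.

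\begin{lemma}\label{l:tv}
Fix a typical pair $(x,x')$. The law of $(Y(x),Y(x'))$ is within $N^{-k/2}$ of $\mathcal N(0,T\Gamma\oplus T\Gamma)$ in $\|\cdot\|_1$.
\end{lemma}

\begin{proof}
Let $\mathcal L$ and $\mathcal G$ be the laws of $Z$ and $Z^*$. We must compare the convolution powers $\mathcal L^{*T}$ and $\mathcal G^{*T}$. Call a probability measure $\nu$ on $\mathcal V^2$ \emph{smooth} if
\[
\|\nu*\delta_v-\nu\|_1\le s|v|\quad\text{for all }v\in\mathcal V^2,\qquad s=C_0/\sqrt{T_0}=C_0N^{-5},
\]
where $C_0$ is a sufficiently large absolute constant, fixed before $C$. Mixtures of smooth measures are smooth. By \eqref{e:gamma}, $\mathcal G^{*T_0}$ is smooth.

\emph{Step 1: $\mathcal L^{*T_0}$ is within $2e^{-N}$ of a smooth measure.} Let $\Sigma$ be the sum of $\Gamma^{\rm good}$ over $T_0$ layers. It depends only on their offsets. By Hoeffding's inequality, every entry of $\Sigma/T_0$ is within $N^{-3}$ of its mean, except with probability $2N^4e^{-2N^2}\le e^{-N}$. Fix offsets for which this holds. By (T2), the operator norm of $\Sigma/T_0-p\Gamma$ is at most $2/N\le\frac14$. With \eqref{e:gamma} and $p\ge\frac12$, this gives $\Sigma\succeq(T_0/4)I$ on $\mathcal V$.

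Let $v=(v_1,v_2)\in\mathcal V^2$. For each good block of each layer set $c_b=(a_b^\top\Sigma^{-1}v_1,\ a_b^\top\Sigma^{-1}v_2)$, with the inverse taken on $\mathcal V$. Then
\[
\sum_bc_{b,1}a_b=v_1,\qquad\sum_bc_{b,2}a_b=v_2,\qquad\sum_b|c_b|^2\le4|v|^2/T_0 .
\]
So shifting each pair $\xi_b=(h_b(x),h_b(x'))$ by $c_b$ shifts the sum of the $T_0$ copies of $Z$ by $v$.

Given the offsets, the $\xi_b$ are independent. For good $b$, the pair $\xi_b$ has the law of $B_b\zeta$. Here $B_b$ is a $2\times2$ matrix with singular values at least one, and $\zeta$ consists of the first two coordinates of a uniform unit vector in $\R^{48}$. The density of $\zeta$ is proportional to $(1-|\zeta|^2)_+^{22}$, and its square root is Lipschitz with compact support. Hence the squared Hellinger distance between $\xi_b$ and $\xi_b+c_b$ is $O(|c_b|^2)$. Squared Hellinger distance is subadditive over products, and total variation is at most a constant times Hellinger distance. The conditional law of the sum is therefore smooth. Averaging over these offsets completes Step 1.

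\emph{Step 2: replace one layer at a time.} We have
\[
\mathcal L^{*T}-\mathcal G^{*T}=\sum_{j=0}^{T-1}\mathcal L^{*j}*\mathcal G^{*(T-1-j)}*(\mathcal L-\mathcal G).
\]
One of $j$ and $T-1-j$ is at least $kT_0$. So $\mathcal L^{*j}*\mathcal G^{*(T-1-j)}$ is within $2ke^{-N}$ of a probability measure $\nu$ that has $k$ smooth convolution factors.

Let $\chi\in C_c^\infty(\mathcal V^2)$ with $|\chi|\le1$. Put $\bar\chi(v)=\int\chi(y+\Pi v)\,d\nu(y)$, where $\Pi$ is the orthogonal projection onto $\mathcal V^2$. Any derivative of $\bar\chi$ of order $i\le k$ along unit vectors is at most $s^i\le1$ in absolute value. This follows by placing one finite difference on each of $i$ smooth factors and taking limits.

Expand $\bar\chi$ at zero to degree $k-1$. The polynomial part has at most $N^{3k}$ terms with coefficients at most one in absolute value, and (T1) applies to each. The remainder is at most $s^k|v|^k$. We have $|Z|\le2N^3$. The coordinates of $Z^*$ have variance $N$, so $(\E|Z^*|^k)^{1/k}\le\sqrt{2kN^3}\le2N^3$. Thus
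\[
|\E\bar\chi(Z)-\E\bar\chi(Z^*)|\le N^{-k}+2(2sN^3)^k\le3N^{-k}.
\]
Taking the supremum over $\chi$ gives $\|\nu*(\mathcal L-\mathcal G)\|_1\le3N^{-k}$. Summing over $j$,
\[
\|\mathcal L^{*T}-\mathcal G^{*T}\|_1\le T\big(3N^{-k}+4ke^{-N}\big)\le N^{12-k}\le N^{-k/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{t:lower}}

(a) Let $G$ be the image of $\mathcal N(0,T\Gamma)$ under the linear map that sends $Y(x)$ to $\Psi_r(f,x)$. Put $\bar Q(x,y)=Q(x,y)-\E_GQ(x,G)$, so that $|\bar Q|\le2$. The quantity to be bounded is
\[
\E_{x,x'}\E_f\big[\bar Q(x,\Psi_r(f,x))\,\bar Q(x',\Psi_r(f,x'))\big].
\]
The inner expectation would vanish if the two explanations were independent copies of $G$. Lemmas~\ref{l:typical} and~\ref{l:tv} therefore give the bound $4(N^{-k/2}+q^{-d/20})$. Since $rk\ge d/6144$ and $q\ge\sqrt K$, this is at most $K^{-cD}$ for a small absolute constant $c$.

(b) Fix the algorithm's random choices. Answer each query with $\E_{x,G}Q(x,G)$ when that is valid, and with the true value otherwise. Consider the run in which all answers are of the first kind. Its queries and its output $g$ do not depend on $f$. By (a), Chebyshev's inequality and a union bound, the actual run differs from it with probability at most $K^{cD/4}K^{cD/2}K^{-cD}=K^{-cD/4}$.

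We may assume $g\in L^2(\mu)$. The $\theta_b$ are independent and symmetric, and $\|h_b\|=1$. By (P1),
\[
\E_f\ip{\tilde f}g^2=\E_f\sum_b\ip{h_b}{g}^2\le TN^2q^{-d}\sum_{b\in\Fq^d}\|g^b\|^2\le TN^2q^{-d}\|g\|^2 .
\]
The $T$ cosets of $\mathcal C$ are distinct except with probability $T^2N^2q^{-d}\le q^{-d/2}$. In that case all the trees are orthogonal. Then $\|\tilde f\|^2=TN^2$ and $\|f\|=1/(qN\sqrt T)\ge K^{-8r}$. By Markov's inequality, outside a further event of probability $q^{-d/2}$, we have $\ip fg^2\le q^{-d/2}\|f\|^2\|g\|^2$. This implies $\|f-g\|^2\ge(1-q^{-d/2})\|f\|^2$. For small $c$ and large $C$, we have $q^{-d/2}\le K^{-cD}$ and the three failure probabilities sum to less than $0.01$. \qed

\medskip
The same proof covers every index of order at most $r$ that is linear in the game $f_x$ and symmetric in the features, such as the Banzhaf index. On the tree $h_b$, such an index assigns to $A$ the value $h_b(x)$ times a function of $|A|$ and $|A\cap b|$. That function is a linear combination of the indicators $\one[A'\subseteq b]$ with $A'\subseteq A$. So the index is again a fixed linear function of $Y(x)$.

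\section{Matching the upper and lower bounds}\label{m:match}

Let $B_r$ be the least cost of a statistical query algorithm for order-$r$ explanations that finds $g$ with $\|f-g\|\le\eps$, with probability at least $2/3$, for every $f\in\mathcal E_D$ and all valid answers.

\begin{theorem}\label{t:match}
There is an absolute constant $C'$ such that the following hold whenever $D\ge C'r$ and $D^{C'r}\le1/\eps\le M$. All implied constants are absolute.
\begin{enumerate}[label=(\alph*)]
\item For features uniform on $[0,1]$ or on four values, $\eps^{-\Omega(D/r)}\le B_r\le M\eps^{-O(D)}$.
\item For features uniform on four values and $1/\eps\ge2^D$, also $B_r\le M^r\eps^{-O(D/r)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The upper bound is Theorem~\ref{t:upper}, since $D\le1/\eps$. For the lower bound, apply Theorem~\ref{t:lower} with $K=(2\eps)^{-1/(8r)}$, which lies in $[D^C,M]$ when $C'$ is large. With probability at least $0.99$, an algorithm of cost at most $K^{cD/4}$ has error at least $2\eps\sqrt{1-K^{-cD}}>\eps$.

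(b) Encode each feature by two bits and expand $f$ in the Walsh basis. A leaf indicator is a product of at most $D$ one-feature indicators, each with coefficients of total absolute value at most $2$. So the coefficients of $f$ have total absolute value at most $4^D$, and each nonzero one involves at most $D$ features. Those smaller than $\eta=\eps^24^{-D}/2$ in absolute value contribute at most $\eps^2/2$ to $\|f\|^2$.

Suppose a coefficient of size at least $\eta$ involves the feature set $S$. By \eqref{e:anova}, every nonempty $A\subseteq S$ has $\|I_A\|\ge\eta/D$. Equation~\eqref{e:anova} also gives $\sum_A\|I_A\|^2\le2^D$ and $|I_A|\le4^D$. For all $1\le|A|\le r$, estimate $\|I_A\|^2$ to within $\eta^2/(3D^2)$. Keep $A$ if its estimate is at least $2\eta^2/(3D^2)$. At most $3D^22^D/\eta^2=(2^D/\eps)^{O(1)}$ sets are kept, and each such $S$ is a union of at most $\lceil D/r\rceil$ of them.

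List all these unions that have size at most $D$, including the empty union. Each supports at most $4^D$ Walsh functions, giving $n=(2^D/\eps)^{O(D/r)}$ in all. Estimate their coefficients to within $\eps/\sqrt{2n}$ and output the resulting expansion. Its squared error is at most $\eps^2$. The cost is $M^r(2^D/\eps)^{O(D/r)}=M^r\eps^{-O(D/r)}$.
\end{proof}

\end{document}
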